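\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tm}{\theta_{\min}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Screening, ordering and selection with minimax error probability\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for linear model selection whose error probability is minimax up to an absolute factor. It follows the screening--ordering--selection (SOS) scheme of Pokarowski and Mielniczuk. A multistage Lasso denoises the response, an ordering of pairs of predictors yields a list of models, and pairwise tests select one of them. We assume only a restricted eigenvalue $\kappa>0$ at the true model and a beta-min condition on the smallest coefficient $\tm$. With $t$ true predictors out of $p$ and a penalty $r$, the selection error is at most $(2+o(1))\{(p-t)\bP(\sqrt r/\sigma)+t\bP((\kappa\tm-\sqrt r)/\sigma)\}$, where $\bP$ is the normal tail. This raises the error exponent known for SOS from the order $\kappa^4\tm^2/(t\sigma^2)$ to the optimal value $\kappa^2\tm^2/(8\sigma^2)$. The factor $\sqrt t$ in the beta-min condition drops to at most $1+\sqrt{\log t}$. For $\kappa$ bounded away from zero we also show that a polynomial-time search errs at most $1+o(1)$ times as often as the exhaustive generalized information criterion, even when $p>n$.
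\end{abstract}

\section{Introduction}
Most computable methods of selecting a linear model with many predictors start from the {\it Lasso} \citep{Tib}. The Lasso alone selects consistently only under the {\it irrepresentable condition} \citep{ZY}. Under the weaker {\it restricted eigenvalue condition} \citep{BRT} it estimates well, so it can be corrected by thresholding \citep{Zhou} or by reweighting \citep{TZ,FXZ}. Such corrections need a {\it beta-min condition}, that is, a lower bound on the smallest modulus $\tm$ of a nonzero coefficient.

\citet{PM}, henceforth PM, combined the thresholded Lasso with the {\it generalized information criterion} (GIC) in their {\it screening--ordering--selection} (SOS) algorithm. Their Theorem 1 bounds the probability of error in terms of the restricted eigenvalue $\kappa$ at the true model alone, so spurious predictors may even be replicated. For $t$ true predictors and noise variance $\sigma^2$ it requires $\tm\gtrsim\sigma\kappa^{-2}\sqrt{t\log p}$, together with conditions on Kullback--Leibler divergences. The exponent in its bound for the screening step is below $\kappa^4\tm^2/(1000\,t\sigma^2)$.

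Later work has mostly weakened the assumptions. Multistage and concave methods avoid the factor $\sqrt t$ under eigenvalue conditions which also control the spurious coordinates \citep{TZ,FZ}. \citet{PRSFM} simplified SOS and analysed it through a cone invertibility factor. The exponent in their Theorem 3 stays below $\tm^2/(88\sigma^2)$ even for an orthonormal design, where the optimum is $\tm^2/(8\sigma^2)$. Sharp error probabilities are known for orthogonal designs \citep{BNST}, nearly sharp ones for independent Gaussian designs \citep{NT}, and sharp thresholds for near-isometries \citep{Nd}. Under general dependence, optimal sample sizes have been obtained by exhaustive search \citep{Wain,GA}. We know of no computable procedure that has been shown to attain the optimal exponent under a restricted eigenvalue condition.

Here we construct such a procedure, which we call {\it list SOS}. Under the design assumption of PM, its error obeys essentially the bound known for an orthonormal design with coefficients of size $\kappa\tm$ (Theorem \ref{Th1}). This is the minimax error probability up to an absolute factor, so both the exponent and the factor in front of it are right (Theorem \ref{Th2}). The beta-min condition is of weaker order than in PM, and their other conditions are not needed. The algorithm is not given $t$, $\kappa$ or $\tm$.

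For $n>p$ PM observed that the greedy GIC is asymptotically no worse than the exhaustive one, on the logarithmic scale. As a by-product we obtain a counterpart of this for $p>n$, which concerns the ratio of the error probabilities themselves (Theorem \ref{Th3}).

Section 2 defines the algorithm and Section 3 collects the geometric facts behind it. The error bounds are stated and discussed in Section 4. Section 5 concludes, and all proofs are in the Appendix.

\section{Selection algorithm}
We first fix the notation and then describe the three steps.

\subsection{Linear regression model}
We observe
\[ y=X\theta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \]
where $\sigma$ is known and $X=[x_1,\dots,x_p]$ is a fixed matrix with $\|x_j\|\le1$. This covers both parametrizations of PM: an intercept is removed by writing the centred data in an orthonormal basis of the complement of the constants.

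Let $F=\{1,\dots,p\}$ and $\bar J=F\setminus J$. The true model is $T=\supp\theta^*$, with $t=|T|$, $1\le t<p$, and $\tm=\min_{j\in T}|\theta_j^*|$. We write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and $\ell_2$ norms, and $\theta_J$ for $\theta$ with the coordinates outside $J$ set to zero. Further, $\Sigma_J=X_J^\top X_J$, $H_J$ is the projection onto the span of $X_J$, and $R_J=\|(I-H_J)y\|^2$. If $X_J$ has independent columns, $\hat\theta^J\in\R^p$ is the least squares estimator in the model $J$. GIC with penalty $r$ is $R_J+r|J|$. Finally, $\phi$ and $\Phi=1-\bP$ are the standard normal density and distribution function.

\subsection{Multistage Lasso}
A {\it trial} is a triple $(s,\omega,m)$ of guesses for $(t,\kappa,\tm)$. With $c=10^{-3}$ it determines
\[ K=\lceil\log 2s\rceil,\quad \eta=c^2\omega m,\quad \lambda=\eta\omega/3,\quad \rho_*=0.48\sqrt q\,\omega m, \]
\[ h_k=2^{K-k+2}\sqrt q,\quad \gamma_k=h_k/\sqrt s,\quad \rho_k=\rho_*+2c\,\omega mh_k\qquad(1\le k\le K). \]
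Here $q\ge2$ is an integer parameter, and $q=2$ suffices everywhere except in Theorem \ref{Th3}. A {\it run} on responses $y_1,\dots,y_K\in\R^n$ starts from $S_1=\emptyset$ and computes, for $k=1,\dots,K$,
\begin{align}
U_k&=\{j\in S_k:\ [(\Sigma_{S_k}+\gamma_kI)^{-1}]_{jj}\le2\omega^{-2}\},\label{prune}\\
\hat\mu_k&=X\hat\theta_k,\qquad \hat\theta_k={\rm argmin}_\theta\{\|y_k-X\theta\|^2+4\lambda|\theta_{\bar U_k}|\},\label{lasso}\\
S_{k+1}&=\{j:|\tilde\theta_{kj}|>m/2\},\qquad \tilde\theta_k={\rm argmin}\{|\theta|:\|X\theta-\hat\mu_k\|\le\rho_k\}.\label{bp}
\end{align}
Among several minimizers we take the shortest. The {\it output} of the run is $(\hat\mu_K,\rho_K,\eta)$.

In a {\it plain} run $y_k=y$ for all $k$. In a {\it randomized} run we draw independent $g_k\sim N(0,I_n)$, put $M=100K$, $\sigma_k=\sigma(1+1/M)^{(k-1)/2}$ and $z_1=y$, and set
\begin{equation}\label{split}
y_k=z_k+\sigma_k\sqrt M\,g_k,\qquad z_{k+1}=z_k-\sigma_kg_k/\sqrt M .
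\end{equation}

Leaving the current model unpenalized in (\ref{lasso}) is the multistage relaxation of \citet{TZ}, and the program in (\ref{bp}) is that of \citet{CRT}. Step (\ref{prune}) is a ridge form of the classical variance inflation diagnostic. Splitting a Gaussian response by added noise, as in (\ref{split}), comes from selective inference \citep{TT,LDWR}.

\subsection{Implementation of the list SOS scheme}
The input is $y,X,\sigma,q$ and a penalty $r>0$. Let $N=\lceil r/\sigma^2\rceil$ and $\rho_0=\sigma(\sqrt n+\sqrt{2N})$.

We need one definition. A vector $b\in\R^p$ is {\it rigid} for a matrix $W$ if $\|W(b-b')\|\ge\sqrt r$ for every $b'$ which vanishes at some index of $\supp b$ and satisfies $|b'|\le|b|$ or $\supp b'\subseteq\supp b$. Rigidity is checked by solving at most $2p$ convex programs.

\begin{itemize}
\item Screening. Consider all trials in which $s\in F$, and $\omega^{-1}$ and $m/\sigma$ are powers of $1.01$ in $[1,4\rho_0^2/\sigma^2]$. For each trial perform the plain run and $2N$ independent randomized runs. Collect the outputs and add $(y,\rho_0,0)$ to them.

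\item Ordering. For each output $(\hat\mu,\rho,\eta)$ sort the $q$-element sets $Q\subseteq F$ by increasing {\it price}
\[ \pi(Q)=\min\{|\theta|:\ \|X\theta-\hat\mu\|\le\rho,\ \|\theta_Q\|_\infty\le\eta\},\qquad\min\emptyset=\infty . \]
For each initial segment of this order, including the empty one, call $Z\subseteq F$ {\it removable} if all its $q$-element subsets lie in the segment. Start from $Z=\emptyset$. As long as there is a removable $Z'$ with $|Z'|=|Z|+1$ and $|Z\setminus Z'|<q$, replace $Z$ by $Z'$. Then put on the list $\cL$ every model $J$ with independent columns and $|J\triangle\bar Z|\le2q-2$.

\item Selection. For distinct $J,J'\in\cL$ let $b(J,J')=\hat\theta^J_{J\setminus J'}$. Say that $J$ {\it withstands} $J'$ if
\[ R_J\le R_{J\cup J'}+r|J'\setminus J| \]
and $b(J,J')$ has support $J\setminus J'$ and is rigid for $(I-H_{J\cap J'})X$. Say that $J$ {\it beats} $J'$ if it withstands $J'$, and either $J'$ does not withstand $J$ or $|b(J,J')|<|b(J',J)|$. At most one model beats all the others. It is taken as $\hat T$; if there is none, $\hat T=\emptyset$.
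\end{itemize}

The exchanges in the ordering step are the local search for sparse--dense partitions of \citet{FHKM}. Selection by pairwise tests follows the tradition of Le Cam and \citet{Birge}.

The algorithm uses ${\rm poly}(n,N)\,p^{O(q)}$ arithmetic operations and convex quadratic or second-order cone programs, which we regard as solved exactly. For a target error $\alpha$ we shall have $N=O(\log(p/\alpha))$, so for $q=2$ the cost is polynomial in $n$, $p$ and $\log(1/\alpha)$.

The idea is as follows. A large deviation of Gaussian noise is typical noise plus a vector of controlled length. Screening removes the typical part and tolerates a remainder of length about $0.48\sqrt q\,\kappa\tm$. This exceeds $\kappa\tm/2$, half the distance that may separate two admissible models, so ordering can only return a list. In return, the list misses $T$ with negligible probability. The error is then governed by the selection step, where it reduces to $p+t$ one-dimensional Gaussian events.

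\section{Identifiability of a true model}
\subsection{Restricted eigenvalues}
For the cone ${\cal C}=\{\nu:|\nu_{\bar T}|\le3|\nu_T|\}$ let
\[ \kappa=\inf_{0\neq\nu\in{\cal C}}\frac{\|X\nu\|}{\|\nu_T\|},\qquad \kappa_0=\inf_{0\ne\nu\in{\cal C}}\frac{\|X\nu\|}{\|\nu\|}. \]
Thus $\kappa_0\le\kappa\le1$. The first coefficient is $\kappa(T,3)$ of PM, and we assume throughout that it is positive. The second is the one used, for example, by \citet{FXZ}. The next proposition extends both inequalities beyond the cone.

\begin{Proposition}\label{P1}
Let $\nu\in\R^p$ and $V=\max(\kappa\|\nu_T\|,\kappa_0\|\nu\|)$.\\
(i) $V\le\|X\nu\|+\frac23t^{-1/2}|\nu_{\bar T}|$.\\
(ii) If $|\nu_{\bar T}|\le|\nu_T|+\beta$ with $\beta\ge0$, then $V\le\|X\nu\|+t^{-1/2}\beta$.\\
(iii) Appending a copy of a spurious column leaves $\kappa$ unchanged and makes $\kappa_0\le t^{-1/2}$.
\end{Proposition}

\subsection{Rigid vectors}
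A positive $\kappa$ does not make $T$ the smallest model that fits the mean. Take $x_j=e_j$ for $j\in T=\{1,2,3\}$, equal coefficients, and $x_4,x_5=\sqrt{1-3a^2}\,e_4\pm a(e_1+e_2+e_3)$ with $a=1/18$. Then $\kappa\ge1-9a=1/2$. Yet $\{4,5\}$ fits the mean exactly, and GIC prefers it to $T$ with probability at least $1-e^{-r/(2\sigma^2)}$. This is why the selection step compares $\ell_1$ norms. Rigidity serves to limit the number of close competitors of $T$.

\begin{Proposition}\label{P2}
Let $A\subseteq T$ and $W=(I-H_{T\setminus A})X$.\\
(i) The nonzero coordinates of a vector rigid for $W$ have modulus at least $\sqrt r$. Two such vectors $b,b'$ with different supports satisfy $\|W(b-b')\|\ge\sqrt r$.\\
(ii) If $|\nu_{\bar T}|\le3|\nu_A|$, then $\|W\nu\|\ge\kappa\|\nu_A\|$.\\
(iii) If $\supp b=A$ and $\kappa|b_j|\ge\sqrt r$ for all $j\in A$, then $b$ is rigid for $W$.
\end{Proposition}

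\section{Error bounds for list SOS}
We split the selection error into three parts: the list misses $T$, some true predictor is lost, or GIC prefers a larger model. We then show that the sum of the bounds cannot be improved by more than a constant factor.

\subsection{Upper bounds}
Let $\Delta=\kappa\tm$. Our beta-min condition is
\begin{equation}\label{B}
\tm\ge C_0\,\sigma\sqrt{\log p}\,\Big(\kappa^{-2}+\min\big\{\kappa_0^{-1},\ \kappa^{-2}\sqrt{\log t}\big\}\Big),
\end{equation}
where $C_0$ is an absolute constant. The proofs work with $C_0=10^9$, which we have not tried to reduce. Let ${\cal O}$ be the event that $R_J+r|J|<R_T+rt$ for some $J\supset T$, and let
\[ \psi(r)=(p-t)\,\bP\Big(\frac{\sqrt r}{\sigma}\Big)+t\,\bP\Big(\frac{\Delta-\sqrt r}{\sigma}\Big). \]
Below, $\epsilon_p$ denotes a sequence which depends only on $p$ and tends to $0$. In particular it is bounded.

\begin{Theorem}\label{Th1}
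Assume (\ref{B}).\\
(T1) For every $r>0$,
\[ P(T\notin\cL)\le\exp\Big(-\frac r{\sigma^2}\Big)+\exp\Big(-\frac{q\Delta^2}{10\sigma^2}\Big). \]
(T2) If $4\sigma^2\log p\le r\le\Delta^2/3$ and $z=\min(1/2,\,1-\sqrt r/\Delta)$, then
\[ P(T\in\cL,\ \hat T\ne T,\ {\cal O}^c)\le2t\,\bP\Big(\frac{\Delta-\sqrt r}{\sigma}\Big)+\exp\Big(-\frac{(z+0.01)^2\Delta^2}{2\sigma^2}\Big). \]
(T3) If $4\sigma^2\log p\le r$, then
\[ P({\cal O})\le2(p-t)\,\bP\Big(\frac{\sqrt r}\sigma\Big)+(p-t)^2\,\frac r{\sigma^2}\exp\Big(1-\frac r{\sigma^2}\Big). \]
Consequently, for $4\sigma^2\log p\le r\le\Delta^2/3$,
\begin{equation}\label{main}
P(\hat T\ne T)\le(2+\epsilon_p)\,\psi(r).
\end{equation}
\end{Theorem}

For an orthonormal design, $2\psi(r)$ is the bound for thresholding at $\sqrt r$ \citep[cf.][Theorem 2.6]{BNST}. So the only effect of the correlations on the bound is that $\tm$ is multiplied by $\kappa$.

The choice $r=\Delta^2/4$ gives the error $(2+\epsilon_p)\,p\,\bP(\Delta/2\sigma)$, with exponent $\kappa^2\tm^2/(8\sigma^2)$. This is more than $100\,t\kappa^{-2}$ times the largest exponent allowed by Theorem 1 (T1) of PM. The bound in Corollary 3 of \citet{FXZ} has exponent of order at most $\kappa_0^4\tm^2/(t\sigma^2)$.

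The range of penalties in (\ref{main}) contains the range in Corollary 1 of PM. Up to the absolute constant, (\ref{B}) is weaker than their beta-min condition, as $\sqrt t$ is replaced by at most $1+\sqrt{\log t}$. It also follows from $\tm\ge2C_0\sigma\kappa_0^{-2}\sqrt{\log p}$, the type of condition under which concave methods are analysed. By Proposition \ref{P1} (iii), a single replicated column makes that last condition grow linearly in $t$.

The first consequence of the theorem is the signal strength needed for a prescribed error.

\begin{Corollary}\label{C1}
Let $0<\alpha\le1/p$ and $r=2\sigma^2\log(p/\alpha)$. If (\ref{B}) holds and
\[ \tm\ge\frac{\sigma}{\kappa}\Big(\sqrt{2\log(p/\alpha)}+\sqrt{2\log(t/\alpha)}\Big), \]
then $P(\hat T\ne T)\le(2+\epsilon_p)\alpha$.
\end{Corollary}

Condition (\ref{B}) does not involve $\alpha$. Hence $\sigma\sqrt{\log(1/\alpha)}$ is multiplied by $\sqrt8/\kappa$, where the bound of PM needs a multiple of $\sqrt t/\kappa^2$.

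\subsection{Minimax optimality}
Fix $2\le s\le p/2$, $0<\omega\le1$ and $m\ge C_0\sigma\omega^{-2}(1+\sqrt{\log s})\sqrt{\log p}$. Let ${\cal P}$ be the class of pairs $(X,\theta^*)$ with $1\le t\le s$, $\kappa\ge\omega$ and $\tm\ge m$. Put
\[ d=\frac{\omega m}\sigma,\qquad x_*=\frac d2+\frac1d\log\frac{p-s}s,\qquad \psi_*=(p-s)\bP(x_*)+s\bP(d-x_*). \]
These are the threshold and the risk found by \citet{BNST} for a Gaussian sequence with signal $d$. A {\it selector} is any function of $(X,y)$ with values in the subsets of $F$. It may be randomized, may know $(s,\omega,m)$, and has no limit on computation.

\begin{Theorem}\label{Th2}
(i) List SOS with $r=\sigma^2x_*^2$ satisfies $\sup_{\cal P}P(\hat T\ne T)\le2(2+\epsilon_p)\psi_*$.\\
(ii) If $n\ge p$, every selector $\tilde T$ satisfies $\sup_{\cal P}P(\tilde T\ne T)\ge\psi_*/3$.\\
(iii) If $n>s$, every selector satisfies $\sup_{\cal P}P(\tilde T\ne T)\ge\bP\big(\frac d2\sqrt{s/(s-1)}\big)$, even if ${\cal P}$ is restricted to columns of norm exactly one.
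\end{Theorem}

By (i) and (ii), no bound valid for all designs can improve on (\ref{main}), at its best $r$, by more than an absolute factor. By (iii), the constant $1/8$ in the exponent remains optimal, as $s\to\infty$, for normalized designs with $p$ much larger than $n$.

\subsection{Comparison with the exhaustive GIC}
The list can also be searched with GIC itself. Let $\hat T_E$ minimize $R_J+r|J|$ over all $J\subseteq F$, and let $\hat T_G$ minimize it over $\cL$, with ties resolved by the same fixed order.

\begin{Theorem}\label{Th3}
Assume (\ref{B}), $q\ge2\kappa^{-2}$, and that some column of $X$ lies outside the span of $X_T$. Then for every $r\ge4\sigma^2\log p$,
\[ P(\hat T_G\ne T)\le(1+\epsilon_p)\,P(\hat T_E\ne T). \]
\end{Theorem}

This holds for each design and each $\theta^*$ separately, with no upper limit on $r$. When $\kappa$ is bounded away from zero, a constant $q$ suffices and the search takes polynomial time.

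\section{Concluding remarks}
Under the restricted eigenvalue condition of PM and the beta-min condition (\ref{B}), the minimax probability of selecting a wrong model is attained, up to an absolute factor, in polynomial time.

The result concerns what is attainable. The constant $C_0$ and the degree of the polynomial are large, and the original SOS remains the practical method. The randomized runs use Gaussian noise of known variance. We do not claim that (\ref{B}) is necessary. In particular, we do not know whether its second term can be dropped.

\appendix
\section*{Appendix A.}
\subsection*{A.1 Proofs for Section 3.}

\noindent{\bf Proof of Proposition \ref{P1}.}
Averaging over signs gives a vector $\varsigma$ with entries $\pm1$ on $T$ and $0$ elsewhere such that $\|X\varsigma\|^2\le t$.

(i) Let $u=|\nu_{\bar T}|\varsigma/(3t)$. Since $|\nu_T+u|+|\nu_T-u|\ge2|u|=\frac23|\nu_{\bar T}|$, one of the vectors $\nu\pm u$ lies in ${\cal C}$. As $\kappa_0\le\kappa\le1$, the triangle inequality gives $V\le\|X\nu\|+\|Xu\|+\|u\|$. Both $\|Xu\|$ and $\|u\|$ are at most $|\nu_{\bar T}|/(3\sqrt t)$.

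(ii) For $\nu\in{\cal C}$ there is nothing to prove. Otherwise $|\nu_T|<|\nu_{\bar T}|/3$, so $|\nu_{\bar T}|\le3\beta/2$ and (i) applies.

(iii) Merging the coefficients of the two copies $i,j$ preserves $X\nu$ and $\nu_T$ and does not increase $|\nu_{\bar T}|$. So $\kappa$ is unchanged. The vector $\nu=\varsigma+t(e_i-e_j)\in{\cal C}$ has $\|X\nu\|\le\sqrt t$ and $\|\nu\|\ge t$.
\eop

\noindent{\bf Proof of Proposition \ref{P2}.}
(i) For the first claim take $b'=b-b_je_j$ and note that the columns of $W$ have norm at most one. For the second, if one support contains the other, use the rigidity of the vector with the larger support. If not, use the rigidity of the vector with the larger $\ell_1$ norm.

(ii) We have $W\nu=X\nu'$ for some $\nu'$ which agrees with $\nu$ outside $T\setminus A$. Then $\nu'\in{\cal C}$ and $\|\nu'_T\|\ge\|\nu_A\|$.

(iii) Let $b'$ be as in the definition of rigidity, with $b'_j=0$ for some $j\in A$, and let $\nu=b'-b$. If $\supp b'\subseteq A$, then $\nu_{\bar T}=0$. If $|b'|\le|b|$, then $|\nu_{\bar T}|\le|b|-|b'_A|\le|\nu_A|$. In both cases (ii) gives $\|W\nu\|\ge\kappa|b_j|\ge\sqrt r$.
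\eop

\subsection*{A.2 Proofs for Section 4.}
We use three standard facts \citep[see][]{BLM}. Let $g\sim N(0,I_n)$ and $u>0$. Let $G$ be a closed set with $P(g\in G)\ge1/2$, and let $\Pi$ be an orthogonal projection of rank at most $k$. Then
\begin{gather}
P(\dist(g,G)>u)\le\bP(u),\label{iso}\\
P(\|\Pi g\|>\sqrt k+u)\le e^{-u^2/2},\label{chi}\\
u\phi(u)/(1+u^2)\le\bP(u)\le e^{-u^2/2}/2.\label{mills}
\end{gather}
The first is the Gaussian isoperimetric inequality of Borell and of Sudakov and Tsirelson.

In the next two lemmas we fix a trial with $s=t$, $\omega\le\kappa$ and $m\le\tm$. For a stage $k$ write $h=h_k$, $\gamma=\gamma_k=h/\sqrt t$ and $\tau=\min(\gamma,\omega^2/8)$. For any $S\subseteq F$ let $U$ be obtained from $S$ by (\ref{prune}). Let $X_U=\sum_i\sqrt{l_i}\,w_iv_i^\top$, with $l_i>0$, be a singular value decomposition, and put
\[ L=\sum_{l_i>\tau}l_i^{-1/2}v_iw_i^\top . \]
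Vectors indexed by $U$ are extended by zeros to $F$.

\begin{Lemma}\label{L1}
(i) The rows of $L$ have norm at most $3/\omega$.\\
(ii) If $|S\setminus T|\le h\sqrt t$, then $S\cap T\subseteq U$, and $l_i\le\tau$ for at most $8h^2/\omega^2$ indices $i$.
\end{Lemma}

\noindent{\bf Proof.}
For a positive definite $\Gamma$ we have $(\Gamma^{-1})_{jj}=\max_{v\neq0}v_j^2/v^\top\Gamma v$, and passing to a principal submatrix cannot increase this maximum. Hence, for $j\in U$,
\begin{equation}\label{diag}
\sum_i\frac{v_{ij}^2}{l_i+\gamma}\le[(\Sigma_U+\gamma I)^{-1}]_{jj}\le\frac2{\omega^2}.
\end{equation}

(i) The squared norm of the $j$th row is $\sum_{l_i>\tau}v_{ij}^2/l_i$. It is at most $8/\omega^2$ if $\tau=\omega^2/8$, and at most $4/\omega^2$ by (\ref{diag}) if $\tau=\gamma$.

(ii) If $\supp v\subseteq S$, then $|v_{\bar T}|\le\sqrt{\gamma t}\,\|v\|$, and Proposition \ref{P1} (i) yields
\begin{equation}\label{ridge}
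\omega^2\|v_T\|^2\le2(\|Xv\|^2+\gamma\|v\|^2).
\end{equation}
By the formula for $(\Gamma^{-1})_{jj}$, every $j\in S\cap T$ therefore passes (\ref{prune}).

Let $D$ be the number of indices with $l_i\le\tau$. Suppose first that $\gamma\le\omega^2/8$. For each such index (\ref{ridge}) gives $\|(v_i)_T\|^2\le4\gamma/\omega^2\le1/2$. Together with (\ref{diag}) this implies
\[ \frac D2\le\sum_{j\in U\setminus T}\ \sum_{l_i\le\gamma}v_{ij}^2\le h\sqrt t\cdot\frac{4\gamma}{\omega^2}=\frac{4h^2}{\omega^2}. \]
Now suppose that $\gamma>\omega^2/8$. Vectors supported on $T$ satisfy $\|Xv\|\ge\omega\|v\|$, so no nonzero one lies in the span of the $v_i$ with $l_i\le\tau$. Thus $D\le|U\setminus T|\le h^2/\gamma\le8h^2/\omega^2$.
\eop

Consider the vectors $(I-H_U)x_j$ for $j\notin U$, the rows of $\omega L/3$ indexed by $U$, and the $w_i$ with $l_i\le\tau$. There are at most $2p$ of them, and each has norm at most one. Let $G_k(S)$ be the convex set of those $v\in\R^n$ for which $|f^\top v|\le1$ for each of these vectors $f$.

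We call $S_k$ {\it accurate} if
\[ |S_k\setminus T|\le h_k\sqrt t,\qquad |S_k\triangle T|\le(h_k\kappa/\kappa_0)^2,\qquad\text{and, when }k\ge2,\quad|\theta^*_{T\setminus S_k}|\le mh_k^2 . \]
The set $S_1=\emptyset$ is accurate, because $h_1\ge2^K\ge\sqrt t$. We call an output {\it separating} if $\pi(Q)<\pi(Q')$ for all $q$-element sets $Q\subseteq\bar T$ and $Q'\subseteq T$.

\begin{Lemma}\label{L2}
Suppose that $S_k$ is accurate and
\begin{equation}\label{good}
\dist\big(y_k-X\theta^*,\ \lambda G_k(S_k)\big)\le\rho_*+\eta h_k .
\end{equation}
If $k<K$, then $S_{k+1}$ is accurate. If $k=K$, then the output is separating.
\end{Lemma}

\noindent{\bf Proof.}
Write $y_k-X\theta^*=v+e$ with $v\in\lambda G_k(S_k)$ and $\|e\|\le\rho_*+\eta h$. Put $U=U_k$, $\theta^o=\theta^*+Lv$ and $\zeta=(I-H_U)v$. Then
\[ y_k=X\theta^o+\zeta+e',\qquad e'=e+\sum_{l_i\le\tau}w_iw_i^\top v . \]
The definition of $G_k(S_k)$, Lemma \ref{L1} and the relation $3\lambda/\omega=\eta$ give
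\[ \|e'\|\le\rho_*+2\eta h,\qquad\|\theta^o-\theta^*\|_\infty\le\eta,\qquad|\theta^o_{\bar T}|\le\eta h\sqrt t,\qquad\theta^o_{\bar U}=\theta^*_{T\setminus S_k}. \]
Moreover $x_j^\top\zeta=0$ for $j\in U$, and $|x_j^\top\zeta|\le\lambda$ for $j\notin U$.

We first show that $\|X\theta^o-\hat\mu_k\|\le\rho_k$. Let $\delta=\hat\theta_k-\theta^o$. Optimality in (\ref{lasso}) gives $\delta^\top X^\top(y_k-X\hat\theta_k)\ge2\lambda(|(\hat\theta_k)_{\bar U}|-|\theta^o_{\bar U}|)$, whence
\[ \|X\delta\|^2\le\|e'\|\,\|X\delta\|+\Lambda,\qquad \Lambda=\lambda|\delta_{\bar U}|+2\lambda\big(|\theta^o_{\bar U}|-|(\hat\theta_k)_{\bar U}|\big). \]
For $k\ge2$ we have $\Lambda\le3\lambda|\theta^o_{\bar U}|\le3\lambda mh^2=(c\omega mh)^2$, so $\|X\delta\|\le\|e'\|+c\omega mh\le\rho_k$. For $k=1$ we have $U=\emptyset$, $\theta^o=\theta^*$ and $\Lambda\le\lambda(3|\delta_T|-|\delta_{\bar T}|)$. If this is positive, then $\delta\in{\cal C}$, so $\Lambda\le3\lambda\sqrt t\,\|X\delta\|/\omega\le\eta h\|X\delta\|$. In either case $\|X\delta\|\le\rho_*+3\eta h\le\rho_1$.

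Next take any $\theta$ with $\|X\theta-\hat\mu_k\|\le\rho_k$ and $|\theta|\le|\theta^o|$, and put $\nu=\theta-\theta^o$. Then $\|X\nu\|\le2\rho_k$ and
\begin{equation}\label{l1}
|\nu_{\bar T}|\le|\nu_T|+2|\theta^o_{\bar T}|\le|\nu_T|+2\eta h\sqrt t .
\end{equation}
By Proposition \ref{P1} (ii),
\begin{equation}\label{l2}
\max(\kappa\|\nu_T\|,\kappa_0\|\nu\|)\le2\rho_k+2\eta h\le\omega m(0.96\sqrt q+5ch).
\end{equation}

Let $k<K$. Then $h\ge8\sqrt q$, so the right side of (\ref{l2}) is at most $\omega mh/8$. Since $\theta^o$ is feasible in (\ref{bp}), we may take $\theta=\tilde\theta_k$. As $\eta\le m/6$, we have $|\nu_j|\ge|\theta_j^*|/3\ge m/3$ for $j\in T\setminus S_{k+1}$, and $|\nu_j|\ge m/3$ for $j\in S_{k+1}\setminus T$. Now (\ref{l1}) and (\ref{l2}) give
\begin{gather*}
|S_{k+1}\setminus T|\le3|\nu_{\bar T}|/m\le(3/8+6c^2)h\sqrt t,\\
|S_{k+1}\triangle T|\le9\|\nu\|^2/m^2\le\big(3h\kappa/(8\kappa_0)\big)^2,\qquad
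|\theta^*_{T\setminus S_{k+1}}|\le9\|\nu_T\|^2/m\le m(3h/8)^2 .
\end{gather*}
Since $h_{k+1}=h/2$, the set $S_{k+1}$ is accurate.

Let $k=K$. Then $h=4\sqrt q$, and (\ref{l2}) gives $\|\nu_T\|\le0.98\sqrt q\,m$. For $Q\subseteq\bar T$ the vector $\theta^o$ is feasible in the definition of the price, so $\pi(Q)\le|\theta^o|$. For $Q'\subseteq T$ the constraint $\|\theta_{Q'}\|_\infty\le\eta$ forces $\|(\theta-\theta^o)_T\|\ge\sqrt q\,(m-2\eta)>0.98\sqrt q\,m$. Hence $\pi(Q')>|\theta^o|$.
\eop

\noindent{\bf Proof of Theorem \ref{Th1}.}

Proof of (T1). We first check that one separating output puts $T$ on the list. Some initial segment of its order contains all $q$-element subsets of $\bar T$ and none of $T$. For this segment every subset of $\bar T$ is removable, and the final set $Z$ has $|Z\cap T|<q$. If $|Z|<|\bar T|$, we could extend $Z\setminus T$ inside $\bar T$ to a set $Z'$ of size $|Z|+1$, and the search would not have stopped. Therefore $|\bar T\setminus Z|\le|Z\cap T|\le q-1$. The columns of $X_T$ are independent because $\kappa>0$, so $T\in\cL$.

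Suppose that $\Delta>2\rho_0$. By (\ref{chi}), $\|\varepsilon\|\le\rho_0$ with probability at least $1-e^{-N}$, and then the output $(y,\rho_0,0)$ is separating. Indeed, $\pi(Q)\le|\theta^*|$ for $Q\subseteq\bar T$. On the other hand, if $|\theta|\le|\theta^*|$ and $\theta$ vanishes at an index of $T$, then $\theta-\theta^*\in{\cal C}$ and $\|X\theta-y\|\ge\Delta-\rho_0>\rho_0$.

Suppose now that $\Delta\le2\rho_0$. By (\ref{B}) we have $\Delta\ge\sigma/\kappa$, so $\kappa^{-1}\le2\rho_0/\sigma$ and $1\le\tm/\sigma\le4\rho_0^2/\sigma^2$. Hence there is a trial with $s=t$, $\kappa/1.01\le\omega\le\kappa$ and $\tm/1.01\le m\le\tm$. We fix it. By Lemma \ref{L2} and induction, it suffices that in some run (\ref{good}) holds whenever $S_k$ is accurate.

Note that $K\le\min(p,\,2+\log t)$ and $\sigma_k\le1.006\sigma$. Let $\ell=4\sqrt{\log p}$ and $u=\rho_*/(1.006\sigma)$. Then $u^2/2\ge0.109\,q\Delta^2/\sigma^2$, so (\ref{B}) implies
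\begin{equation}\label{tail}
2Ke^{-u^2/2}\le\exp\big(-q\Delta^2/(10\sigma^2)\big).
\end{equation}
For fixed $k$ and $S$, and $g\sim N(0,I_n)$, the union bound and (\ref{mills}) give
\begin{equation}\label{meas}
P\big(g\notin\ell G_k(S)\big)\le2p\cdot p^{-8}\le1/(4K).
\end{equation}

{\it Case 1: the minimum in (\ref{B}) equals $\kappa_0^{-1}$.} Then $\sigma\ell\le\lambda$ and $2\sigma\sqrt{\log p}\,\kappa/\kappa_0\le\eta$. At most $p^i$ sets $S$ have $|S\triangle T|=i$. So by (\ref{iso}), (\ref{mills}) and (\ref{meas}), outside an event of probability at most $\frac K2e^{-u^2/2}\sum_{i\ge0}p^{-i}\le Ke^{-u^2/2}$,
\[ \dist\big(\varepsilon,\lambda G_k(S)\big)\le\rho_*+2\sigma\sqrt{|S\triangle T|\log p}\qquad\text{for all $k$ and $S$.} \]
For an accurate $S_k$ the right side is at most $\rho_*+\eta h_k$. Thus the plain run gives a separating output, and (\ref{tail}) finishes this case.

{\it Case 2: the minimum in (\ref{B}) equals $\kappa^{-2}\sqrt{\log t}$.} Then $\sigma_k(1+\sqrt M)\ell\le45\sigma\sqrt{K\log p}\le\lambda$. Consider one randomized run. The vectors in (\ref{split}) are jointly Gaussian, and ${\rm Cov}(y_k,z_{k+1})={\rm Var}(z_k)-\sigma_k^2I$. By induction, $z_k\sim N(X\theta^*,\sigma_k^2I)$, and $z_k$ is independent of $(y_1,\dots,y_{k-1})$ and hence of $S_k$. Define
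\begin{align*}
{\cal A}&=\{\dist(z_k-X\theta^*,\sigma_k\ell G_k(S_k))\le\rho_*\ \text{ for all }k\},\\
{\cal B}&=\{g_k\in\ell G_k(S_k)\ \text{ for all }k\}.
\end{align*}
Conditioning on $S_k$ and using (\ref{iso}), we get $P({\cal A}^c)\le\frac K2e^{-u^2/2}$. Since $g_k$ is independent of $(y,S_k)$, (\ref{meas}) gives $P({\cal B}^c\mid y)\le1/4$. On ${\cal A}\cap{\cal B}$, convexity of $G_k(S_k)$ shows that $y_k-X\theta^*$ is within $\rho_*$ of $\sigma_k(1+\sqrt M)\ell G_k(S_k)\subseteq\lambda G_k(S_k)$. So (\ref{good}) holds for all $k$.

By Markov's inequality, $P({\cal A}^c\mid y)\le1/4$ outside a set of values of $y$ of probability at most $2Ke^{-u^2/2}$. Given any other $y$, the $2N$ runs are independent and each succeeds with probability at least $1/2$. They all fail with probability at most $4^{-N}\le e^{-r/\sigma^2}$. With (\ref{tail}) this proves (T1).

\medskip
Proof of (T2). Let ${\cal D}$ be the event that $\kappa|\hat\theta_j^T|\ge\sqrt r$ for all $j\in T$. The estimator $\hat\theta^T_j$ is normal with mean $\theta_j^*$ and variance at most $\sigma^2/\kappa^2$, so
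\begin{equation}\label{D}
P({\cal D}^c)\le t\,\bP\big((\Delta-\sqrt r)/\sigma\big).
\end{equation}
On ${\cal D}\cap{\cal O}^c$ the model $T$ withstands every other model, by Proposition \ref{P2} (iii).

For $J\ne T$ let $\Pi_J=H_{T\cup J}-H_{T\cap J}$, a projection of rank at most $|J\triangle T|$. Let ${\cal E}$ be the event that
\[ \|\Pi_J\varepsilon\|\le(z+0.01)\Delta+4\sigma\sqrt{|J\triangle T|\log p}\qquad\text{for all }J\ne T. \]
We have $\sqrt i+2\sqrt{i\log p}\le4\sqrt{i\log p}$ and $\sum_{i\ge1}p^ip^{-2i}\le1$, so (\ref{chi}) gives
\begin{equation}\label{E}
P({\cal E}^c)\le\exp\big(-(z+0.01)^2\Delta^2/(2\sigma^2)\big).
\end{equation}
For $J=T\setminus\{j\}$ we have $\Pi_J\varepsilon=(\hat\theta^T_j-\theta_j^*)(I-H_J)x_j$ and $\|(I-H_J)x_j\|\ge\kappa$. Hence on ${\cal E}$, by (\ref{B}), $\kappa|\hat\theta_j^T-\theta^*_j|\le\Delta$, and so $|\hat\theta_j^T|\le2|\theta_j^*|$ for all $j\in T$.

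Assume that ${\cal D}\cap{\cal E}\cap{\cal O}^c$ occurs, $T\in\cL$ and $\hat T\ne T$. Then $T$ fails to beat some $J\in\cL$, $J\neq T$. Put $A=T\setminus J$, $b=b(J,T)$ and $W=(I-H_{T\cap J})X$. The model $J$ withstands $T$, and
\[ |b|\le|\hat\theta^T_A|\le2|\theta_A^*|. \]
In particular $A\ne\emptyset$, since otherwise $b=0$ and $J=T$. We have $\Pi_Jy=W\theta_A^*+\Pi_J\varepsilon$ and $(H_J-H_{T\cap J})y=Wb$. Therefore
\begin{equation}\label{fit}
\|W(\theta_A^*-b)+\Pi_J\varepsilon\|^2=R_J-R_{T\cup J}\le r|A| .
\end{equation}

We show next that $A$ has one element. Let $w=\|\theta_A^*\|/\tm\ge\sqrt{|A|}$, so that $|\theta_A^*|\le\tm w^2$. The nonzero coordinates of $b$ and of $\theta^*$ have modulus at least $\sqrt r$. Hence $|J\triangle T|\le3\tm w^2/\sqrt r$. Using $\sqrt r\ge2\sigma\sqrt{\log p}$ and (\ref{B}),
\[ 16\sigma^2|J\triangle T|\log p\le24\,\sigma\sqrt{\log p}\;\tm w^2\le24\Delta^2w^2/C_0\le(0.01\Delta w)^2 . \]
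Put $a=\sqrt r/\Delta$, and note that $a+z\le1$ and $0.42\le z\le1/2$. Proposition \ref{P2} (ii) and (\ref{fit}) give
\begin{equation}\label{sand}
w\le\|W(\theta^*_A-b)\|/\Delta\le a\sqrt{|A|}+z+0.01+0.01w .
\end{equation}
As $a\sqrt{|A|}\le(1-z)w$, it follows that $w\le(z+0.01)/(z-0.01)<1.05$. Thus $A=\{j\}$ for some $j\in T$. Returning to (\ref{sand}), we get $1\le a+z+0.0205$. Consequently
\[ a>0.47\qquad\text{and}\qquad\|W(\theta_A^*-b)\|\le1.0205\,\Delta . \]

Finally we show that $j$ determines $J$. The matrix $W$ now depends only on $j$. Let $v_j$ be the point nearest to $W\theta_A^*$ in the compact convex set
\[ \{Wb':\ \supp b'\subseteq\bar T,\ |b'|\le2|\theta_j^*|\}, \]
which contains $Wb$. Then $\|W\theta_A^*-v_j\|\ge\Delta$ by Proposition \ref{P2} (ii), and
\begin{equation}\label{obtuse}
(W\theta_A^*-v_j)^\top(Wb-v_j)\le0 .
\end{equation}
Hence
\[ \|Wb-v_j\|^2\le(1.0205^2-1)\Delta^2<0.042\,\Delta^2<a^2\Delta^2/4=r/4 . \]
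By Proposition \ref{P2} (i), all rigid vectors $b'$ with $\|Wb'-v_j\|<\sqrt r/2$ have the same support. This support depends only on $X,\theta^*,r$ and $j$. So $J$ equals a nonrandom model $J_j$.

Let $f_j$ be the unit vector in the direction of $W\theta_A^*-v_j$, which is also nonrandom. By (\ref{obtuse}), $f_j^\top W(\theta_A^*-b)\ge\Delta$. Then (\ref{fit}) gives $f_j^\top\Pi_{J_j}\varepsilon\le\sqrt r-\Delta$. For each $j$ for which $J_j$ exists, this event has probability at most $\bP((\Delta-\sqrt r)/\sigma)$. Summing over $j\in T$ and adding (\ref{D}) and (\ref{E}) proves (T2).

\medskip
Proof of (T3). Let $x=\sqrt r/\sigma$. For $J\supset T$ with $|J|=t+i$, the variable $(R_T-R_J)/\sigma^2$ is stochastically at most $\chi_i^2$. The sets with $i=1$ contribute at most $2(p-t)\bP(x)$. For $i\ge2$ we use Chernoff's bound $P(\chi_i^2>ix^2)\le(x^2e^{1-x^2})^{i/2}$. Put $\beta=(p-t)xe^{(1-x^2)/2}$. Since $p\le e^{x^2/4}$, we have $\beta\le xe^{1/2-x^2/4}\le\sqrt2$. The sets with $i\ge2$ therefore contribute at most $\sum_{i\ge2}\beta^i/i!\le\beta^2$.

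\medskip
Proof of (\ref{main}). Add the three bounds. The first terms of (T2) and (T3) sum to $2\psi(r)$. For the other four terms observe that $\psi(r)\ge(p-t)\bP(x)$. Also $\psi(r)\ge\bP(z\Delta/\sigma)\ge\bP(\Delta/2\sigma)$, because $\min(\sqrt r,\Delta-\sqrt r)\le z\Delta$. So the ratios of these four terms to $\psi(r)$ are at most
\[ \frac{e^{-x^2}}{\bP(x)},\qquad\frac{e^{-\Delta^2/(5\sigma^2)}}{\bP(\Delta/2\sigma)},\qquad\frac{e^{-(z+0.01)^2\Delta^2/(2\sigma^2)}}{\bP(z\Delta/\sigma)},\qquad\frac{x^2e^{1-3x^2/4}}{\bP(x)} . \]
We have $\Delta/\sigma\ge x\ge2\sqrt{\log p}$ and $z\in[0.42,0.5]$. By (\ref{mills}), the supremum of each ratio over this range is finite and tends to zero as $p\to\infty$.
\eop

\noindent{\bf Proof of Corollary \ref{C1}.}
Since $\alpha\le1/p$, we have $r\ge4\sigma^2\log p$. The assumption gives $\Delta-\sqrt r\ge\sigma\sqrt{2\log(t/\alpha)}\ge\sqrt r-\sigma\sqrt{2\log p}$. With (\ref{B}) this yields $2\sqrt r\le1.1\Delta$, so $r\le\Delta^2/3$. By (\ref{mills}), both terms of $\psi(r)$ are at most $\alpha/2$.
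\eop

\noindent{\bf Proof of Theorem \ref{Th2}.}
Note that $d\ge C_0\sqrt{\log p}$, so $d/2\le x_*\le0.51d$.

(i) Every member of ${\cal P}$ satisfies (\ref{B}) and $\Delta\ge\sigma d$. Thus (\ref{main}) applies, and $\psi(r)\le2\psi_*$ because $t\le s$ and $p-t\le2(p-s)$.

(ii) We may take $\sigma=1$. Let $x_j=\omega e_j$, and let $\theta^*$ equal $m$ on $T$. Draw $T$ uniformly from the sets of size $s-1$ or from those of size $s$, each size with probability $1/2$. For $|J|=s-1$ and $j\notin J$ consider the region
\[ \{y:\ y_i>3d/4\ \text{ for } i\in J,\quad d/4\le y_j\le3d/4,\quad y_i<d/4\ \text{ for the other } i\in F\}. \]
These regions are disjoint. At each point of such a region, a selector is wrong for at least one of the models $J$ and $J\cup\{j\}$. The number of regions is $\binom p{s-1}(p-s+1)=\binom pss$. Hence the Bayes error is at least
\[ \frac12\,\Phi(d/4)^{p-1}\int_{d/4}^{3d/4}\min\{(p-s)\phi(u),\ s\phi(u-d)\}\,du . \]
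The two functions cross at $x_*$, so the integral over the whole line equals $\psi_*$. The omitted part is at most $p\bP(3d/4)\le\bP(d/2)/10\le\psi_*/10$. Also $\Phi(d/4)^{p-1}\ge0.9$. So the Bayes error exceeds $\psi_*/3$.

(iii) Let the first $s$ columns have Gram matrix $\omega^2I+(1-\omega^2){\bf 1}{\bf 1}^\top$, and let the remaining ones equal a unit vector orthogonal to them. Then $\kappa\ge\omega$ for every nonempty $T\subseteq\{1,\dots,s\}$. Let $\theta$ equal $m$ on $\{1,\dots,s\}$, and let $\theta'$ equal $ms/(s-1)$ on $\{1,\dots,s-1\}$. The coordinates of $\theta-\theta'$ sum to zero, so $\|X(\theta-\theta')\|^2=\omega^2m^2s/(s-1)$. Any test between these two parameters has maximal error at least $\bP(\|X(\theta-\theta')\|/2\sigma)$.
\eop

\noindent{\bf Proof of Theorem \ref{Th3}.}
If $\hat T_E=T$ and $T\in\cL$, then $\hat T_G=T$. Since $q\Delta^2\ge2\tm^2$, (T1) gives
\begin{equation}\label{GE}
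P(\hat T_G\ne T)\le P(\hat T_E\ne T)+e^{-r/\sigma^2}+e^{-\tm^2/(5\sigma^2)} .
\end{equation}
Adding to $T$ a column outside the span of $X_T$ lowers $R_T$ by $\sigma^2\chi_1^2$. Thus, as in PM, $P(\hat T_E\ne T)\ge2\bP(\sqrt r/\sigma)$.

We claim that also $P(\hat T_E\ne T)\ge\frac12\bP(\tm/2\sigma)$. For $\sqrt r\le\tm/2$ this follows from the preceding bound. Otherwise take $j$ with $|\theta_j^*|=\tm$. Then $R_{T\setminus\{j\}}-R_T=(\beta+\sigma\xi)^2$, where $\xi\sim N(0,1)$ and $|\beta|\le\tm$. This is smaller than $r$ with probability at least
\[ P(|\tm+\sigma\xi|<\tm/2)=\bP(\tm/2\sigma)-\bP(3\tm/2\sigma)\ge\tfrac12\bP(\tm/2\sigma), \]
which proves the claim. Both $\sqrt r/\sigma$ and $\tm/\sigma$ are at least $2\sqrt{\log p}$. So by (\ref{mills}) the last two terms of (\ref{GE}) sum to at most $\epsilon_pP(\hat T_E\ne T)$.
\eop

\end{document}
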